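# On the Existence of Proof Trees for Integrity Constraints in Function-Free Deductive Databases

Claude

*Autonomous unpublished manuscript*

# Chapter 1: Introduction

A deductive database changes continually, and its integrity constraints must be checked after every change. [Decker, 1994] proposes to store a *proof tree* for each constraint: a finite AND-OR tree labelled with sets of substitutions. An update is compared with the stored tree, and only the damaged parts are proved again.

The method presupposes that every consistent state has such a tree. With recursive rules this can fail, because a false atom need not fail finitely. This looks like a defect of particular rules, which a designer could remove. Indeed, Section 9.3 of the thesis expects that the results of bottom-up evaluation can be converted into proof trees. We therefore ask:

> Can the rules always be rewritten so that a constraint has a proof tree whenever it is satisfied?

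For function-free stratified programs over databases without a built-in order, the answer is no. We say that a program *certifies* a constraint if its goal has a finite proof in exactly the consistent states. The program may use any number of strata, predicates of any arity, nonlinear recursion, constants and inequality. For these programs we prove the following.

1. No program certifies the constraint "no public object is reachable from a secret object".
2. More generally, "no walk from a secret to a public object spells a word of $L$" can be certified if and only if the language $L$ is finite.
3. For every finite structure $B$, the constraint "the database has a homomorphism to $B$" can be certified if and only if it is first-order definable.

In both families, every constraint that can be certified at all can thus be certified without recursion. The closest earlier result, [Kunen, 1990], excludes *strict* definitions of transitive closure. Our results need no strictness.

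A second obstacle remains when finite proofs do exist. Decker's update algorithms use *standard* proof trees, in which answers are ground and all substitutions at a node share one literal order. We give a fixed definite program for which the existence of such a tree is EXPTIME-complete in the number of facts, even when an SLDNF proof of linear size is known. Inserting one fact can make the smallest tree doubly exponential.

## 1.1 Outline

- Chapter 2 defines finite proofs and certification.
- Chapter 3 reviews earlier work.
- Chapter 4 explains the problem and our approach by an example.
- Chapter 5 constructs the graphs that serve as counterexamples.
- Chapter 6 analyses success and finite failure on these graphs.
- Chapter 7 derives the three results above.
- Chapter 8 treats standard proof trees. It is independent of Chapters 5 to 7.
- Chapter 9 summarizes the results and lists open questions.

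# Chapter 2: Foundations

## 2.1 Programs and Finite Proofs

A *database* is a finite relational structure over fixed extensional predicates. A *constraint* is an isomorphism-closed class of databases, whose members are called *consistent*.

A *program* is a finite set of function-free normal clauses with intensional heads. Bodies may contain $=$ and $\neq$. Constants of the program are added to the universe as new elements. A program is *stratified* if its intensional predicates can be divided into strata so that every clause uses predicates of its head's stratum only positively, and uses none of a higher stratum.

**Definition 2.1.1 (Proved, refuted)** *Fix a program and a database. Extensional and equality literals are proved if true and refuted if false. The other proved and refuted ground literals are generated by these rules:*

1. *An intensional atom is proved if some ground clause with that head has only proved body literals.*
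2. *It is refuted if every ground clause with that head has a refuted body literal.*
3. *$\neg A$ is proved if $A$ is refuted, and refuted if $A$ is proved.*

This is the semantics of [Fitting, 1985]. An atom that succeeds under SLDNF-resolution, with any safe computation rule, is proved, and one that fails finitely is refuted (see also [Kunen, 1987]). For a stratified program, proved atoms are true in the standard model computed by bottom-up evaluation.

For a predicate $p$, let $P_p$ be the set of proved tuples and $U_p$ the set of unrefuted tuples.

**Lemma 2.1.1** *Within one stratum, the relations $P_p$ form the least fixpoint of its clauses when each lower literal $L$ is read as "$L$ is proved". The relations $U_p$ form the greatest fixpoint when $L$ is read as "$L$ is not refuted".*

**Proof** The predicates of the stratum occur only positively in it, so rules 1 and 2 do not interact there. Rule 1 gives the first statement. Complementing the least set closed under rule 2 gives the second. ∎

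## 2.2 Certification

**Definition 2.2.1 (Certification)** *A program with a nullary goal $ic$* certifies *a constraint if $ic$ is proved on exactly the consistent databases.*

Nothing is required about termination on inconsistent databases. Every first-order constraint is certified by its nonrecursive translation [Lloyd and Topor, 1984], in which every true atom is proved and every false atom is refuted.

A safe proof tree yields an SLDNF proof [Decker, 1994, Satz 6.2.1]. Suppose, then, that a stratified program is usable for Decker's method: $ic$ has a safe proof tree in every consistent state, and is false in the standard model of every inconsistent state. Such a program certifies the constraint. Our negative results therefore apply to proof trees.

# Chapter 3: Existing Approaches

## 3.1 Some Remarks on the Completed Database

*Kenneth Kunen*

A program is *strict* if no predicate depends on another both positively and negatively. [Kunen, 1990] proves that transitive closure has no strict function-free definition in the semantics given by the completed database and SLDNF-resolution. Stratification is not assumed there.

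Decker's rule sets are stratified and strict, but his constraints are arbitrary sorted first-order formulas. Adding their translations preserves stratification. It destroys strictness as soon as a constraint uses a predicate with both polarities.

## 3.2 Hierarchies in Transitive Closure Logic, Stratified Datalog and Infinitary Logic

*Erich Grädel and Gregory McColm*

[Grädel and McColm, 1996] show that the complement of transitive closure cannot be expressed in finite-variable infinitary logic with a bounded number of nested universal quantifiers. Finite failure escapes this theorem, because every level of a failure tree contributes universal quantifiers.

Bounding the number of quantifier *alternations* gives no lower bound either. A finite graph is disconnected exactly if, for some $k$, there is a pair at distance greater than $k$ and none at distance $k+1$. Each of these conditions needs only three variables and a fixed number of alternations.

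## 3.3 Relational Queries Computable in Polynomial Time

*Neil Immerman*

On finite structures, every sentence of least fixpoint logic can be written with a single, unnegated least fixpoint of a first-order formula [Immerman, 1986]. Translating this form into clauses gives a program that certifies the sentence. In particular, non-reachability can be certified. The program uses recursion through negation, however, so it is not stratified.

## 3.4 Discussion

These results do not settle the case of stratified programs that are not strict. To our knowledge it has not been treated before.

We borrow several ideas. The extension property in Chapter 5 is modelled on generic extensions in sparse random graphs [Shelah and Spencer, 1988]. The construction in Theorem 7.2.2 comes from [Larose et al., 2007] and [Larose and Tesson, 2009]. The game in Chapter 8 is a subset construction of the kind used for games of incomplete information [Reif, 1984].

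# Chapter 4: Our Approach – an Example

Let $e(x,y)$ mean that information can flow from $x$ to $y$. The obvious rules for our first constraint are:

$$
\begin{array}{rcl}
flow(x)&\leftarrow& secret(x)\\
flow(y)&\leftarrow& e(x,y)\wedge flow(x)\\
leak&\leftarrow& public(y)\wedge flow(y)\\
ic&\leftarrow&\neg leak
\end{array}
$$

The facts $secret(a)$, $public(b)$, $e(b,c)$, $e(c,b)$ satisfy the constraint. Yet $flow(b)$ and $flow(c)$ each wait for the refutation of the other, so there is no proof tree.

Rewriting often helps. If a successor relation on the universe is available, it can serve as a clock:

$$
\begin{array}{rcl}
flow(x,i)&\leftarrow& secret(x)\\
flow(y,j)&\leftarrow& succ(i,j)\wedge e(x,y)\wedge flow(x,i)
\end{array}
$$

Now every atom is proved or refuted. A program may also find a clock in the graph itself. On a disjoint union of directed cycles, for instance, it can walk until it returns to its starting point. The familiar comparison of one long cycle with two cycles is therefore useless here.

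We use graphs of large degree that look like trees at short range and are very well connected at long range. On such a graph $G$, both success and finite failure turn out to depend only on distances up to a fixed radius. It will follow that a goal proved on two disjoint copies of $G$ is also proved on $G$ itself.

# Chapter 5: Tree-Like Graphs

## 5.1 Local Relations

Graphs are simple and undirected, with edge predicate $e$. We write $d(x,y)\in\mathbb N\cup\{\infty\}$ for distance and put $d_r=\min(d,r)$. The parameters $r$, $g$ and $M$ are always at least 2.

**Definition 5.1.1**

1. *A* local relation *of radius $r$ is given by a set of matrices. In any graph, it holds of $\bar a$ if $(d_r(a_i,a_j))_{i,j}$ belongs to this set.*
2. *An $r$-embedding is a map between graphs that preserves $d_r$.*
3. *A nonempty graph is $g$-tree-like if all degrees are at least $g$ and all cycles are longer than $2g$.*

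An $r$-embedding is injective and preserves edges, non-edges and all local relations of radius at most $r$. Local relations are first-order definable and closed under complement.

Let $\mathbb F$ consist of countably many copies of the tree in which every degree is countably infinite. The *hull* $\langle\bar a\rangle$ of a tuple in a forest consists of its entries and all paths between them. Distances in the hull agree with those in the forest.

Let $S_k$ be the set of distance matrices of $k$-tuples in $\mathbb F$. We give it the topology of entrywise convergence, with $n\to\infty$ in $\mathbb N\cup\{\infty\}$. The following facts are standard model theory.

**Lemma 5.1.1**

1. *Tuples in $\mathbb F$ with the same distance matrix are related by an automorphism. Thus invariant $k$-ary relations on $\mathbb F$ can be identified with subsets of $S_k$.*
2. *$S_k$ is compact. For an invariant relation on $\mathbb F$, being first-order definable, being clopen and being local are equivalent.*
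3. *A first-order sentence true in $\mathbb F$ holds in all $g$-tree-like graphs, for some $g$.*

**Proof** Let $T$ be the theory of forests with all degrees infinite. An $\omega$-saturated model of $T$ has infinitely many components. Between any two models with infinitely many components, a distance-preserving map of finite tuples extends to their hulls. It then extends to any further vertex, by choosing fresh neighbours or a fresh component. These maps form a back-and-forth system.

This proves part 1. It also shows that $T$ is complete and that its complete $k$-types correspond bijectively to $S_k$. Each condition $d(x,y)=i$ with finite $i$ is first-order, so this bijection from the compact type space is continuous, hence a homeomorphism. By compactness, a clopen set depends on a finite truncation of the matrix. This gives part 2. Part 3 follows from completeness of $T$ and the compactness theorem. ∎

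For $\bar a$ in $\mathbb F$, let $N_r(\bar a)$ denote, in any graph, the set of images of $\bar a$ under $r$-embeddings of $\langle\bar a\rangle$. One first-order formula defines this set in all graphs. In $\mathbb F$ it is therefore a clopen neighbourhood of $\bar a$.

## 5.2 Extensions

**Definition 5.2.1 ($M$-extension)** *An $M$-extension of a finite graph is obtained by finitely many steps, each of which adds one of the following:*

- *an isolated vertex;*
- *a* pendant *vertex, adjacent to exactly one existing vertex;*
- *an* ear*, that is, a path of length at least $M$ with new interior vertices between two distinct existing vertices.*

**Lemma 5.2.1** *Let $F$ be an $M$-extension of $H$, with $M\ge r$.*

1. *The inclusion $H\to F$ is an $r$-embedding.*
2. *Let $H$ be an $r$-embedded subgraph of a finite graph $K$. Performing the same steps on $K$ gives an $M$-extension $K'$ of $K$, and the inclusion $F\to K'$ is an $r$-embedding.*

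**Proof** After one step, a new path between old vertices must traverse a whole ear. This gives part 1.

For part 2, take a path of length less than $r$ in $K'$ between vertices of $F$. Each maximal subpath consisting of edges of $K$ has both ends in $H$. It can be replaced by a path in $H$ that is no longer. The resulting walk lies in $F$. ∎

**Lemma 5.2.2** *Let all cycles of $G$ be longer than $2r$, and let $f:H\to G$ be an $r$-embedding of a finite graph. Attach a pendant vertex $x'$ to $x\in H$. For all but at most $|H|$ neighbours $w$ of $f(x)$, setting $f(x')=w$ gives an $r$-embedding.*

**Proof** A neighbour $w$ has the wrong value of $d_r(w,f(z))$, for $z\in H$, only if

$$d(w,f(z))\le\min\{r-1,\ d(f(x),f(z))\}.$$

A shortest path from such a $w$ to $f(z)$ avoids $f(x)$. Two such neighbours for the same $z$ would give a cycle of length at most $2r$. ∎

If the degrees of $G$ are large enough, an isolated vertex can be embedded as well: embed a pendant path of length $r$ and keep only its end. If $H$ is empty, any vertex will do.

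**Lemma 5.2.3** *Let $\bar a$ be a $k$-tuple in $\mathbb F$ with $k\ge1$, let $f:\langle\bar a\rangle\to\mathbb F$ be an $r$-embedding, and put $\bar b=f(\bar a)$.*

1. *$f$ is an $r$-embedding into $\langle\bar b\rangle$.*
2. *If $r\ge 2kM$, then $\langle\bar b\rangle$ is an $M$-extension of $H=f(\langle\bar a\rangle)$.*

**Proof** Part 1 holds because $f$ maps paths to paths.

For part 2, contract each component of $H$ in $\langle\bar b\rangle$ to a point. In the resulting forest, every leaf is one of these at most $k$ points. The contracted points and the vertices of degree at least 3 therefore cut the forest into fewer than $2k$ paths. Delete the edges and interior vertices of those paths that have length at least $M$.

Each remaining component has diameter less than $2kM$. Distinct components of $H$ are at distance at least $r$, so it contains at most one contracted point. After undoing the contraction, the remainder thus arises from $H$ by adding isolated and pendant vertices. The deleted paths can then be added as ears. ∎

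## 5.3 Rich Graphs

**Definition 5.3.1 (Rich graph)** *A finite $g$-tree-like graph $G$ is $(g,M,N)$-rich if, for all $r\le g$, every $r$-embedding $H\to G$ extends to an $r$-embedding of every $M$-extension of $H$ with at most $N$ vertices.*

The essential point of the next lemma is that $M$ does not depend on $N$.

**Lemma 5.3.1** *For every $g$ there is an $M$ such that, for every $N$, some connected non-bipartite graph is $(g,M,N)$-rich.*

**Proof** We use two published results.

- Let $p,q\equiv1\pmod 4$ be primes with $q>p$, where $p$ is a square modulo $q$. There is a $(p+1)$-regular graph on $q(q^2-1)/2$ vertices with girth at least $2\log_pq$. Apart from the simple eigenvalue $p+1$, its eigenvalues have absolute value at most $2\sqrt p$ [Lubotzky et al., 1988]. In particular, it is connected and not bipartite.
- There is an integer $c$ such that, for every $k\ge2$, some prime $q\le k^c$ satisfies $q\equiv1\pmod k$ [Linnik, 1944].

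Put $m=12c(g+1)+4$ and $M=3m$. Given $N$, choose a prime $p\equiv1\pmod4$ larger than $16$, $g$ and $9(N+g)^2$. Choose a prime $q\equiv1\pmod{4p^g}$ with $q\le p^{c(g+1)}$. By quadratic reciprocity, $p$ is a square modulo $q$.

The resulting graph $G$ is $g$-tree-like and has $n\le p^{3c(g+1)}$ vertices. Let $W$ be the transition matrix of its random walk. For all $\ell\ge m$ and all vertices $x,y$,

$$\left|W^\ell(x,y)-\frac1n\right|\le\left(\frac{2\sqrt p}{p+1}\right)^{\ell}\le p^{-m/4}\le\frac1{2n}.\tag{1}$$

It suffices to extend an $r$-embedding $f:H\to G$ over one step. Lemma 5.2.2 handles pendant and isolated vertices. So let $F$ arise by adding an ear $x_0,\dots,x_\ell$ with $\ell\ge3m$. Map the ear to a uniformly random walk $w_0,\dots,w_\ell$ from $f(x_0)$ to $f(x_\ell)$.

For $i\in\{0,m,2m\}$, let $F_i$ be $F$ without $x_{i+1},\dots,x_{i+m-1}$. This is $H$ with two pendant paths, possibly of length zero. Suppose first that these paths were mapped by independent, unconditioned random walks. By Lemma 5.2.2, the result would fail to be an $r$-embedding of $F_i$ with probability at most $N^2/p$.

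Under our actual distribution, the probability of each pair of walks is multiplied by

$$\frac{W^m(w_i,w_{i+m})}{W^\ell(f(x_0),f(x_\ell))},$$

which is at most 3 by (1). Hence all three graphs $F_i$ are $r$-embedded with probability at least $1-9N^2/p>0$.

The three deleted sets are disjoint, so any two vertices of $F$ lie in a common $F_i$. A path between them that leaves $F_i$ has length at least $m\ge r$. Their values of $d_r$ in $F$ and $F_i$ therefore agree, and $F$ is $r$-embedded. ∎

A statement *holds in all sufficiently rich graphs* if there is a $g$ such that, for every $M$, there is an $N$ for which it holds in all $(g,M,N)$-rich graphs. Finitely many such statements can be combined by taking the largest $g$ and the largest $N$.

# Chapter 6: Finite Proofs on Tree-Like Graphs

A *local program* is a definite program without constants whose extensional predicates are local relations. It can be evaluated on any graph. Fix a local program, a common radius $r$ for its local relations, and its immediate consequence operator $\Theta$. We treat a family of relations, one for each intensional predicate, componentwise.

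## 6.1 Failure

**Lemma 6.1.1** *There are local relations $X$ and a number $g$ such that $X$ is the greatest fixpoint of $\Theta$ in every $g$-tree-like graph.*

**Proof** In $\mathbb F$, let $X^0$ consist of the full relations, let $X^{n+1}=\Theta(X^n)$, and put $X=\bigcap_nX^n$. Each $X^n$ is definable, so $X$ is closed.

We first show $X\subseteq\Theta(X)$. Let $\bar a\in X_p$. There is one clause that derives $p(\bar a)$ from $X^n$ for infinitely many $n$, hence for all $n$. The distance matrices of the assignments that do so form a decreasing sequence of nonempty closed sets. Choose a matrix in their intersection. By Lemma 5.1.1(1), it is realized by an assignment with head $p(\bar a)$. This assignment derives $p(\bar a)$ from $X$.

Next we show that $X$ is open. Let $\bar a\in X_p$ and $\bar b\in N_r(\bar a)$. The forest $\mathbb F$ arises from $\langle\bar a\rangle$ by adding a countable sequence of pendant and isolated vertices. By Lemma 5.2.2, the given embedding extends to an $r$-embedding $h:\mathbb F\to\mathbb F$ with $h(\bar a)=\bar b$. Since $h$ preserves the local relations of the program, $h(X)\subseteq\Theta(h(X))$. By induction, $h(X)\subseteq X^n$ for all $n$. Thus $\bar b\in X_p$.

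So $X$ is clopen, hence local. By compactness, $X=X^n=X^{n+1}$ for some $n$. These equalities form a first-order sentence, which transfers by Lemma 5.1.1(3). ∎

## 6.2 Success

The least fixpoint in $\mathbb F$ need not be local, as reachability shows. We therefore also count the atoms that become derivable when long ears are added.

**Lemma 6.2.1** *There are local relations $Y$ and a number $g$ such that the least fixpoint of $\Theta$ is contained in $Y$ in every $g$-tree-like graph, and equals $Y$ in all sufficiently rich graphs.*

**Proof** An *$M$-witness* for $p(\bar a)$, where $\bar a$ lies in $\mathbb F$, is an $M$-extension of $\langle\bar a\rangle$ in which the program derives $p(\bar a)$. Let $Y_p$ be the set of tuples that have an $M$-witness for every $M\ge r$. This relation is invariant. We use repeatedly that $r$-embeddings preserve derivations.

*Step 1: $\Theta(Y)\subseteq Y$ in $\mathbb F$.* Suppose an assignment $\bar c$ derives $p(\bar a)$ from atoms $q_i(\bar c_i)$ in $Y$. Fix $M$. The hull $\langle\bar c\rangle$ arises from $\langle\bar a\rangle$ by adding isolated and pendant vertices. It contains each $\langle\bar c_i\rangle$ isometrically.

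Attach $M$-witnesses for the $q_i(\bar c_i)$ to $\langle\bar c\rangle$, one after another. By Lemma 5.2.1, all these witnesses and $\langle\bar c\rangle$ itself are $r$-embedded in the result. The whole clause body holds there, so the result is an $M$-witness for $p(\bar a)$.

Steps 2 and 3 are needed only for predicates of arity $k\ge1$, since $S_0$ is a single point.

*Step 2: $Y_p$ is open.* Let $\bar a\in Y_p$ and $\bar b\in N_r(\bar a)$. By Lemma 5.2.3(1), $\langle\bar a\rangle$ is $r$-embedded in $\langle\bar b\rangle$. Lemma 5.2.1(2) turns every $M$-witness for $p(\bar a)$ into one for $p(\bar b)$. Hence $N_r(\bar a)\subseteq Y_p$.

*Step 3: $Y_p$ is closed.* Let $\bar a$ lie in its closure, and fix $M$. Some $\bar b\in Y_p$ belongs to $N_{2kM}(\bar a)$. By Lemma 5.2.3(2), $\langle\bar b\rangle$ is an $M$-extension of a copy of $\langle\bar a\rangle$ in which $\bar b$ corresponds to $\bar a$. An $M$-witness for $p(\bar b)$ is therefore, up to isomorphism, one for $p(\bar a)$.

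*Step 4: transfer to finite graphs.* Each $Y_p$ is clopen, hence local. By Step 2 and compactness, it is a finite union of sets $N_r(\bar a_{p,i})$ with $\bar a_{p,i}\in Y_p$. These equalities and the inclusion of Step 1 are first-order sentences. They hold in all $g$-tree-like graphs for some $g\ge r$. In particular, the least fixpoint is contained in $Y$ there.

Given $M$, choose a $\max(M,r)$-witness for each $p(\bar a_{p,i})$, and let $N$ bound their sizes. In a $(g,M,N)$-rich graph, every $\bar b\in Y_p$ is the image of some $\bar a_{p,i}$ under an $r$-embedding of its hull. This embedding extends to the witness. So $p(\bar b)$ is derivable. ∎

## 6.3 Stratified Programs

**Theorem 6.3.1 (Transfer)** *For every stratified program over $e$ without constants, with nullary goal $ic$, there are a number $g$ and a finite, connected, non-bipartite, $g$-tree-like graph $G$ with the following property. If $ic$ is proved on any finite $g$-tree-like graph, for example on $G\sqcup G$, then $ic$ is proved on $G$.*

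**Proof** By induction on the strata, we find local relations $P_p^*$ and $U_p^*$ for every predicate $p$ such that

$$P_p\subseteq P_p^*,\qquad U_p\supseteq U_p^*\tag{2}$$

in all finite $g$-tree-like graphs, for some $g$, with equality in all sufficiently rich graphs. The predicates $e$ and $=$ are themselves local.

From the clauses of the next stratum, form two local programs by replacing the lower literals:

| Program | $q$ becomes | $\neg q$ becomes |
|---|---|---|
| $\Pi^+$ | $P_q^*$ | the complement of $U_q^*$ |
| $\Pi^-$ | $U_q^*$ | the complement of $P_q^*$ |

Take $P^*$ from Lemma 6.2.1 applied to $\Pi^+$, and $U^*$ from Lemma 6.1.1 applied to $\Pi^-$. For large $g$, Lemma 2.1.1, monotonicity and the induction hypothesis give

$$P\subseteq\operatorname{lfp}(\Pi^+)\subseteq P^*,\qquad U\supseteq\operatorname{gfp}(\Pi^-)=U^*.$$

In sufficiently rich graphs the replacements are exact, and all these inclusions are equalities. This completes the induction.

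Choose $g$ large enough for all these statements. Lemma 5.3.1 provides a connected non-bipartite $g$-tree-like graph $G$ on which (2) holds with equality. The nullary local relation $P_{ic}^*$ is a truth value independent of the graph. If $ic$ is proved on some finite $g$-tree-like graph, this value is true. Then $ic$ is proved on $G$. ∎

# Chapter 7: Constraints without Proof Trees

## 7.1 A General Criterion

**Definition 7.1.1 (Scheme)** *A* scheme *assigns a database $D(H,s,t)$ to each finite graph $H$ with distinct vertices $s,t$. Its universe is a subset of $V(H)\times I$, for a fixed finite set $I$ of tags. For each choice of tags, membership in the universe and in each relation is given by a fixed first-order formula about $(H,s,t)$.*

**Theorem 7.1.1** *Suppose a constraint has a scheme such that*

1. *$D(H,s,t)$ is consistent whenever $s$ and $t$ lie in different components, and*
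2. *$D(H,s,t)$ is inconsistent whenever $H$ is connected and not bipartite.*

*Then no function-free stratified program certifies the constraint.*

**Proof** Suppose $\Pi$ does. We simulate $\Pi$ by a stratified program over $e$ without constants.

Represent each constant of $\Pi$ by the vertex $s$ with a new tag. For each predicate $p$ and tuple of tags $\bar\imath$, introduce a predicate $p^{\bar\imath}(\bar x,s,t)$. Define the tagged versions of the extensional predicates, of equality and of membership in the universe by nonrecursive clauses. Copy each clause of $\Pi$ once for every assignment of tags to its variables. In each copy, add body atoms requiring the tagged variables to lie in the universe.

For fixed $s\ne t$, the ground clauses whose added atoms are true correspond exactly to the ground clauses of $\Pi$ on $D(H,s,t)$. All others have a refuted literal. Corresponding atoms are therefore proved and refuted together.

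Finally, add $ic'\leftarrow s\ne t\wedge ic(s,t)$, and take $G$ from Theorem 6.3.1. By condition 1, $ic'$ is proved on $G\sqcup G$. It is then proved on $G$, which contradicts condition 2. ∎

## 7.2 Two Classifications

For a language $L$ over a finite alphabet, consider databases with unary predicates $secret$ and $public$ and one binary predicate for each letter. The *path constraint* of $L$ says that no directed walk from a secret to a public element spells a word of $L$.

**Theorem 7.2.1 (Path constraints)** *A function-free stratified program certifying the path constraint of $L$ exists if and only if $L$ is finite.*

**Proof** For finite $L$ the constraint is first-order. Let $L$ be infinite. Interpret every letter by the edge relation of $H$, and put $secret=\{s\}$ and $public=\{t\}$. If $s$ and $t$ lie in different components, the constraint holds. If $H$ is connected and not bipartite, it has walks from $s$ to $t$ of every sufficiently large length. One of them spells a word of $L$. Apply Theorem 7.1.1. ∎

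With $L=e^*$ this is the constraint of Chapter 4. In particular, no function-free stratified program has a predicate that succeeds on all reachable pairs and fails finitely on all others.

**Theorem 7.2.2 (Homomorphism constraints)** *Let $B$ be a finite relational structure. A function-free stratified program certifying "the database has a homomorphism to $B$" exists if and only if this constraint is first-order definable.*

**Proof** Only one direction needs proof. A *critical obstruction* is a finite structure that has no homomorphism to $B$, although all its proper substructures have one. By [Larose et al., 2007, Theorem 2.5], the constraint is first-order definable exactly if the critical obstructions have bounded diameter. Here two elements are adjacent if they occur in a common fact. Assume that the diameters are unbounded.

For $v\in V(H)$ and $a,b\in B$, put

$$[v,a,b]=\begin{cases}(s,a,a)&\text{if }v=s,\\(t,b,b)&\text{if }v=t,\\(v,a,b)&\text{otherwise.}\end{cases}$$

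These are the elements of $D(H,s,t)$. Its facts are all

$$R([v_1,a_1,b_1],\dots,[v_k,a_k,b_k])$$

such that $\bar a,\bar b\in R^B$ and the $v_i$ are pairwise equal or adjacent. This is a scheme with tag set $B^2$.

Suppose $s$ and $t$ lie in different components. Map $(v,a,b)$ to $b$ if $v$ lies in the component of $t$, and to $a$ otherwise. This is a homomorphism to $B$.

Now suppose there is a path $s=u_0,\dots,u_\ell=t$. Choose a critical obstruction $C$ with elements $x,y$ at distance at least $\ell+2$. Choose homomorphisms $\alpha:C-y\to B$ and $\beta:C-x\to B$, and extend them arbitrarily to maps on $C$. Define

$$\lambda(z)=\min\{\ell,\ \max\{0,\ d(x,z)-1\}\},\qquad h(z)=[u_{\lambda(z)},\alpha(z),\beta(z)].$$

We check that $h$ preserves each fact of $C$. The values of $\lambda$ on a fact differ by at most 1.

- If the fact contains neither $x$ nor $y$, then both $\alpha$ and $\beta$ preserve it.
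- If it contains $x$, then $\alpha$ preserves it, and $h(z)=[s,\alpha(z),\alpha(z)]$ for all its entries.
- If it contains $y$, then $\beta$ preserves it, and $h(z)=[t,\beta(z),\beta(z)]$ for all its entries.

Thus $C$ maps to $D(H,s,t)$, and so $D(H,s,t)$ does not map to $B$. Apply Theorem 7.1.1. ∎

For example, two-colourability cannot be certified by such a program. First-order definability of the constraint is NP-complete to decide from $B$ [Larose et al., 2007, Theorem 6.1], so the same holds for the existence of a certifying program.

# Chapter 8: SLDNF Proofs and Standard Proof Trees

We now keep the rules fixed and suppose that an SLDNF proof exists. Decker converts proofs that use leftmost selection into standard proof trees (Satz 7.1.1), and raises the question of other computation rules in Section 9.1. We show that there is no efficient conversion for all rules, even for those that always select among the most recently introduced atoms.

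## 8.1 Standard Proof Trees

We consider definite programs whose clause heads have distinct variables as arguments, and the constraint $\neg bad$. For this case, Definitions 6.2.8 to 6.2.12 of the thesis read as follows. The condition "$m>1$" printed there is read as $m\ge1$, as in the proof of its Lemma 6.2.2.

**Definition 8.1.1 (Standard proof tree)** *A standard proof tree for $\neg bad$ is a finite tree whose nodes have input and output sets of substitutions. Below the root is the OR-node $bad$, with input $\{\epsilon\}$ and output $\emptyset$. The following conditions hold.*

1. *An OR-node carries an atom $A$. Its input $S$ and output $S'$ satisfy $S\not\subseteq S'$, and $A\sigma$ is ground for every $\sigma\in S'$.*
2. *If $A$ is extensional, the node is a leaf. Each input is either passed on unchanged or replaced by all its extensions that make $A$ a fact.*
3. *If $A$ is intensional, there is one AND-child with input $S$ for each defining clause, with fresh local variables. $S'$ is the union of their outputs, with the local variables removed.*
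4. *An AND-node lists $m\ge1$ distinct body atoms as its children. The first receives the node's input, each further child receives the output of its predecessor, and the last supplies the node's output.*

**Lemma 8.1.1** *For a fixed program of this kind, the existence of a standard proof tree is decidable in time exponential in the size of the database.*

**Proof** Call a tree *relaxed* if the conditions $S\not\subseteq S'$ and $m\ge1$ are dropped and every leaf takes the second option for every input. A standard tree yields a relaxed one, since taking the second option only shrinks the sets.

Conversely, consider an OR-node of a relaxed tree with $S\subseteq S'$. Every input already grounds its atom, so $S'=S$. Delete all such nodes with their subtrees. The other sets do not change. Each remaining AND-node keeps a child, since otherwise its parent would satisfy $S\subseteq S'$. The result is a standard tree.

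In a relaxed tree, the effect of the subtree at $A$ on a substitution depends only on its restriction to the variables of $A$. Up to renaming, there are exponentially many triples $(A,S,S')$ over these variables. The realizable triples are generated by conditions 1 to 4, each from a bounded number of others. Iteration computes them in exponential time. ∎

## 8.2 The Lower Bound

**Theorem 8.2.1** *There are a fixed function-free definite program, in which every head variable occurs in the body, and a class of databases such that every member $D$ with $n$ facts has these properties:*

- *$\neg bad$ has an SLDNF proof with $O(n)$ nodes that always selects among the most recently introduced atoms.*
- *$D$ arises by inserting one fact into a database that has a standard proof tree with $O(1)$ nodes.*

*Deciding whether a member has a standard proof tree is EXPTIME-complete. Infinitely many members have such a tree, but only with $2^{2^{\Omega(n)}}$ nodes.*

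**Proof** Some alternating Turing machine that uses only the cells of its input accepts an EXPTIME-complete language [Chandra et al., 1981, with padding]. We regard its tape as circular.

Describe the machine by finitely many *moves* $\mu$. A move has a guard $(q,a)$ and a nonempty list of *outcomes* $\tau$. An outcome is either "accept" or a triple $(q',a',\delta)$ of a new state, a written symbol and a head displacement. Inductively, a configuration is accepting if some move with a matching guard has only outcomes that accept or lead to accepting configurations.

*The database.* For an input of length $k$, the universe consists of these *tokens*: the states, the cells $(i,a)$ with $i\in\mathbb Z_k$, and $\bot$. A configuration is the set of its state and its $k$ cells, with positions counted from the head. The relation $start$ holds the initial configuration, and $goal$ is empty.

For each outcome $\tau$ of a move $\mu$ with guard $(q,a)$, the relation $e_{\mu\tau}$ is a partial function on tokens. It sends $\bot$, all states other than $q$, and all cells $(0,b)$ with $b\ne a$ to $\bot$. If $\tau$ is "accept", it is undefined elsewhere. If $\tau=(q',a',\delta)$, it maps

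$$q\mapsto q',\qquad(0,a)\mapsto(-\delta,a'),\qquad(i,b)\mapsto(i-\delta,b)\quad(i\ne0).$$

We add two *extra moves* with one outcome each. The function of the first is undefined on states, and that of the second on cells. Both send all other tokens to $\bot$. There are $n=\Theta(k)$ facts.

*The program.*

$$
\begin{array}{rcl}
bad&\leftarrow& start(x)\wedge p(x,y)\\
p(x,y)&\leftarrow& goal(x,y)\\
p(x,y)&\leftarrow& \bigwedge_\mu p_\mu(x,y)\\
p_\mu(x,y)&\leftarrow& e_{\mu\tau}(x,x')\wedge p(x',y)\qquad\text{for each outcome }\tau\text{ of }\mu
\end{array}
$$

*A game on sets.* Inductively, call a set $Z$ of tokens *winning* if it is empty, or if for some move $\mu$ all the images $e_{\mu\tau}[Z]$ are winning. A set containing $\bot$ is never winning.

On a configuration, an extra move or a move with a wrong guard produces $\bot$. A matching move produces the successor configurations, or $\emptyset$ for "accept". So a configuration is winning exactly if it is accepting.

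*Trees are strategies.* In a standard tree, every OR-node has nonempty input. No substitution binds $y$, because $goal$ is empty. By the groundness condition, all nodes for $p$ and $p_\mu$ therefore have empty output.

For a $p$-node, let $Z$ be the set of values that its input gives to the first argument. If that argument is unbound, let $Z$ contain all tokens. We show by induction on height that $Z$ is winning.

The AND-child for the conjunction begins with some $p_\mu$. Consider the AND-child of this node for an outcome $\tau$. It cannot begin with $p(x',y)$: there $x'$ is unbound, so by induction a set containing $\bot$ would be winning. It thus begins with $e_{\mu\tau}(x,x')$. By groundness this leaf takes the second option, and $x'$ receives exactly the values $e_{\mu\tau}[Z]$. If this set is nonempty, a $p$-node follows, and the set is winning by induction. Hence $Z$ is winning.

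The same reasoning applies to the clause for $bad$. Thus $start$ is winning, and the $p$-nodes form a winning strategy. Conversely, a winning strategy gives a standard tree by listing the children in this way. So a tree exists exactly if the machine accepts. Together with Lemma 8.1.1, this proves EXPTIME-completeness.

*The two properties.* An SLDNF derivation treats each token of $start$ separately. It selects $p_\mu$ for the extra move that is undefined on this token, and then fails on $e_{\mu\tau}$. This takes $O(n)$ nodes in all. If the initial state is removed from $start$, only cells remain. The second extra move then wins at once, which gives a tree with $O(1)$ nodes.

*Size.* Reserve a family of inputs on which the machine runs a binary counter for at least $2^{k-1}$ steps and then accepts. List every outcome of these steps twice. Every winning strategy then contains a complete binary tree of depth $2^{k-1}$, so every standard proof tree has at least $2^{2^{k-1}}$ nodes. ∎

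# Chapter 9: Summary and Outlook

## 9.1 Evaluation Methods

For function-free stratified programs on unordered databases, the gap between bottom-up evaluation and finite proofs cannot be closed by rewriting. Among path constraints and homomorphism constraints, only the first-order ones can be certified. A checker based on stored proofs therefore needs a further resource, such as a stored order, recursion through negation, or proofs that may close a cycle.

We have not classified all recursive constraints. Acyclicity of a directed graph is not first-order, yet it is certified by the finite failure of $p(x)\leftarrow e(x,y)\wedge p(y)$. A general classification would have to separate such constraints from reachability.

## 9.2 Computation Rules

The lower bound of Chapter 8 uses two features of standard proof trees together: ground outputs, and one literal order for all substitutions at a node. The SLDNF proofs in that chapter choose their literals according to the data. It remains open which computation rules exactly admit a conversion, and which syntactic classes of programs make the existence problem tractable.
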